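# The Tractability of SHAP-Scores over Deterministic and Decomposable Boolean Circuits: A Proof with One Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

The SHAP-score explains a decision of a classifier by dividing the credit for it among the features. It is #P-hard to compute in general. Arenas, Barceló, Bertossi and Monet proved that it can be computed in polynomial time for deterministic and decomposable Boolean circuits, under every product distribution. We give a short and elementary proof of their theorem. We compute the probability that the circuit accepts under a single, strongly biased product distribution, and read the score from the digits of that number. The circuit is left unchanged, and no polynomial arithmetic, linear system or integral is needed. The same idea shows that, for any Boolean classifier, one acceptance probability yields the scores of all features.

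## 1 Introduction

A person affected by an automatic decision may ask which of their attributes were responsible for it. A common answer is the *SHAP-score* (Lundberg and Lee 2017), which applies the Shapley value (Shapley 1953) to the features of the classified entity. Its definition sums over exponentially many sets of features, so exact computation is feasible only for classifiers with some structure.

Arenas et al. (2021; see also 2023) showed that *determinism* and *decomposability* provide enough structure. A Boolean circuit has these properties if the inputs of each disjunction are mutually exclusive and the inputs of each conjunction share no variables. Such circuits are central in knowledge compilation, and they include decision trees, ordered and free binary decision diagrams, and d-DNNFs (Darwiche 2001; Darwiche and Marquis 2002). This paper gives a simpler proof that their SHAP-scores are tractable. The following example shows the method.

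**Example 1.1.** The running example of Arenas et al. is the circuit

$$C=\mathbf{fg}\land\big(\mathbf{dtr}\lor(\lnot\mathbf{dtr}\land\mathbf{nf}\land\mathbf{na})\big).$$

Suppose we want the score of $\mathbf{nf}$ on the all-ones entity, under the uniform distribution. Make $\mathbf{nf}$ true with probability $200000001/200000002$, and each other feature true with probability $201/202$, independently. Then $C$ accepts with probability

$$\frac{16\;40\;28\;06\;\;16\;36\;24\;05}{202^3\cdot 200000002}.$$

Read from the right in base $100$, the upper half of the numerator exceeds the lower half, digit by digit, by $1,4,4,0$. The Shapley coefficients for four features are $\frac14,\frac1{12},\frac1{12},\frac14$, and the score is

$$\frac1{2^4}\Big(\frac14+\frac4{12}+\frac4{12}+\frac04\Big)=\frac{11}{192}.\qquad\square$$

We make two contributions.

1. We prove that this procedure always works. This gives a self-contained proof of the tractability theorem in its general form, for arbitrary rational product distributions. The proof uses only elementary probability and the uniqueness of base-$B$ expansions. It uses no property of the Shapley value beyond its definition.
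2. We show that, for any Boolean classifier, the scores of *all* features can be recovered in polynomial time from *one* acceptance probability.

Our proof should be set against three existing approaches. Below, $n$ is the number of features.

The original proof conditions the circuit on the feature of interest, reduces its fan-in to two, and smooths it. It then maintains at each gate a table indexed by set size, with binomial coefficients at negations and convolutions at conjunctions.

The closest work is the proof of Van den Broeck et al. (2021). Its streamlined form, due to Barceló, Cominetti and Morgado (2025), is the simplest written proof we know. It evaluates the classifier under $2n$ product distributions and solves a Vandermonde system. Kara, Olteanu and Suciu (2023) and Karmakar et al. (2024) interpolate similarly for related scores. Our identity (2) comes from this line of work. With equal weights it is Claim 2 of Van den Broeck et al., and with unequal weights it appears, in another parametrization, in the proof of Theorem 5 of Barceló, Cominetti and Morgado.

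A third approach writes the Shapley value as the integral of a polynomial (Owen 1972). It underlies recent algorithms for trees, product games and tensor networks (Wettenstein, Mitchell and Yu 2026; Mohammadi et al. 2026; Heidari and Rabusseau 2026), and it also yields a short proof for circuits. That proof needs the Beta integral. It must then integrate a polynomial exactly, by interpolation, by quadrature, or by symbolic arithmetic with bounds on degrees and coefficients.

Each approach contains the classical gate-by-gate computation of a probability, or a refinement of it, and adds machinery for handling a polynomial or its coefficients. We run the classical computation once, and integer division replaces that machinery. Recovering bounded coefficients from the digits of one large value is an old idea, known as Kronecker substitution (von zur Gathen and Gerhard 2013) and used in counting complexity since Valiant (1979). Our contribution is the choice of biases that places everything needed for the score in the digits of one probability. To our knowledge, a reduction with a single evaluation has not appeared before.

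**Paper structure.** Section 2 fixes the definitions. Section 3 contains the whole proof of the theorem. Section 4 discusses extensions, one of which is proved in the appendix.

## 2 Preliminaries

### 2.1 Entities, classifiers and product distributions

Fix a set $X$ of $n\geq1$ *features*. An *entity* is a map $\mathbf e:X\to\{0,1\}$. A *Boolean classifier* $M$ assigns to each entity the value $1$ (accept) or $0$ (reject).

A map $p:X\to[0,1]$ defines the *product distribution* $\Pi_p$, in which the features are independent and $y$ equals $1$ with probability $p(y)$. We write $\mathsf P_p(M)$ for the probability that $M$ accepts an entity drawn from $\Pi_p$.

The values $p(y)$ are given as fractions of binary integers, and $\mathrm{den}(p)$ denotes the product of their denominators. The probability of an entity has one factor, $p(y)$ or $1-p(y)$, for each feature $y$. Summing over entities gives:

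**Fact 2.1.** *Under $\Pi_p$, every event has probability $j/\mathrm{den}(p)$ for some integer $j$ with $0\le j\le \mathrm{den}(p)$.*

### 2.2 The SHAP-score

Fix $M$, $p$ and an entity $\mathbf e$. For $S\subseteq X$, draw an entity from $\Pi_p$ and *overwrite* the value of each $y\in S$ with $\mathbf e(y)$. Let $\phi(S)$ be the probability that $M$ accepts the result.

By independence, $\phi(S)$ is the expectation of $M$ conditioned on agreement with $\mathbf e$ on $S$, which is the usual definition. Overwriting remains meaningful when that condition has probability zero, and it is the convention implicit in the algorithm of Arenas et al. We may therefore allow $p(y)\in\{0,1\}$.

**Definition 2.2.** The *SHAP-score* of a feature $x\in X$ is

$$\mathsf{SHAP}_p(M,\mathbf e,x)=\sum_{S\subseteq X\setminus\{x\}}c_{|S|}\big(\phi(S\cup\{x\})-\phi(S)\big),\qquad c_k=\frac{k!\,(n-k-1)!}{n!}.\tag{1}$$

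### 2.3 Deterministic and decomposable circuits

A *Boolean circuit* over $X$ is a directed acyclic graph with one output gate. Its sources are labeled by features or by the constants $0$ and $1$. Its other gates are $\lnot$-gates with one input, and $\lor$- and $\land$-gates with any number of inputs. We identify a circuit with the classifier it computes.

The circuit is *deterministic* if no entity makes two distinct inputs of the same $\lor$-gate true. It is *decomposable* if no feature occurs in the subcircuits of two distinct inputs of the same $\land$-gate.

## 3 Tractability of the SHAP-Score for Product Distributions

We prove the main result of Arenas et al. (2021) in its strongest form, their Theorem 5.1.

**Theorem 3.1.** *There is a polynomial-time algorithm that receives a deterministic and decomposable circuit $C$ over $X$, rational probabilities $p:X\to[0,1]$, an entity $\mathbf e$ and a feature $x\in X$, and returns $\mathsf{SHAP}_p(C,\mathbf e,x)$.*

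Their theorem for the uniform distribution is the case $p\equiv\frac12$. The proof has two parts. Section 3.1 reduces the score to one acceptance probability, for an arbitrary classifier. Section 3.2 computes that probability for circuits.

### 3.1 Reducing the SHAP-score to one probability

**Lemma 3.2.** *From $p$, $\mathbf e$ and $x$ one can compute in polynomial time rational probabilities $q:X\to[0,1]$ such that, for every Boolean classifier $M$, the score $\mathsf{SHAP}_p(M,\mathbf e,x)$ can be computed in polynomial time from these data and $\mathsf P_q(M)$.*

*Proof.* Let $D=\mathrm{den}(p)$ and $B=2^nD$. Give the features the weights

$$w_x=B^n,\qquad w_y=B\quad(y\neq x),$$

and let $W=\prod_{y\in X}(1+w_y)$.

Draw an entity from $\Pi_p$. Then, independently for each $y\in X$, overwrite its value with $\mathbf e(y)$ with probability $w_y/(1+w_y)$. The features remain independent, so the result has distribution $\Pi_q$, where

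$$q(y)=\frac{p(y)+w_y\,\mathbf e(y)}{1+w_y}.$$

The set of overwritten features equals $S$ with probability $\frac1W\prod_{y\in S}w_y$. Given this, $M$ accepts with probability $\phi(S)$. Hence

$$W\cdot\mathsf P_q(M)=\sum_{S\subseteq X}\phi(S)\prod_{y\in S}w_y.\tag{2}$$

If $S\subseteq X\setminus\{x\}$ has size $k$, the product of the weights is $B^k$ for $S$ and $B^{n+k}$ for $S\cup\{x\}$. Multiplying (2) by $D$ therefore gives

$$DW\cdot\mathsf P_q(M)=\sum_{j=0}^{2n-1}d_jB^j,$$

where, for $0\le k<n$,

$$d_k=\sum_{\substack{S\subseteq X\setminus\{x\}\\|S|=k}}D\,\phi(S),\qquad d_{n+k}=\sum_{\substack{S\subseteq X\setminus\{x\}\\|S|=k}}D\,\phi(S\cup\{x\}).$$

Each sum has at most $2^{n-1}$ terms, and each term is an integer between $0$ and $D$ by Fact 2.1. So each $d_j$ is an integer with $0\le d_j<B$. In other words, **the $d_j$ are the base-$B$ digits of the integer $DW\cdot\mathsf P_q(M)$**. We find them by repeated division by $B$, and (1) reads

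$$\mathsf{SHAP}_p(M,\mathbf e,x)=\frac1D\sum_{k=0}^{n-1}c_k\,(d_{n+k}-d_k).\tag{3}$$

Since $W\le(2B)^{2n}$, all the numbers involved have $O(n(n+\log D))$ bits, so both computations take polynomial time. $\square$

### 3.2 Computing the probability in polynomial time

The second part is classical (Darwiche 2001). We include its proof for completeness.

**Lemma 3.3.** *Given a deterministic and decomposable circuit $C$ and rational probabilities $q:X\to[0,1]$, one can compute $\mathsf P_q(C)$ in polynomial time.*

*Proof.* Let $\alpha_g$ be the probability under $\Pi_q$ that gate $g$ is true. We compute these numbers from the sources to the output, writing $g_1,\dots,g_m$ for the inputs of $g$.

- **Variable or constant gate.** If the label is a feature $y$, then $\alpha_g=q(y)$. If it is a constant $a$, then $\alpha_g=a$.
- **$\lnot$-gate.** Here $\alpha_g=1-\alpha_{g_1}$.
- **$\lor$-gate.** By determinism the inputs are mutually exclusive, so $\alpha_g=\sum_i\alpha_{g_i}$.
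- **$\land$-gate.** By decomposability the inputs depend on disjoint sets of features. They are thus mutually independent, so $\alpha_g=\prod_i\alpha_{g_i}$.

This takes a linear number of arithmetic operations. Every intermediate value, including each partial sum and partial product, is the probability of an event under $\Pi_q$. By Fact 2.1, its numerator and denominator in lowest terms are at most $\mathrm{den}(q)$, so it has polynomially many bits. $\square$

Applying Lemma 3.3 to the map $q$ of Lemma 3.2 proves Theorem 3.1. The resulting algorithm has three steps.

> **Algorithm 1: the SHAP-score from one evaluation**
>
> 1. Compute $D$, $B$, $W$ and $q$ as in Lemma 3.2.
> 2. Evaluate $C$ on the numbers $q(y)$, reading $\lnot a$, $a\lor b$ and $a\land b$ as $1-a$, $a+b$ and $ab$.
> 3. Multiply the result by $DW$, take its base-$B$ digits $d_0,\dots,d_{2n-1}$, and return (3).

**Example 3.4.** In Example 1.1 we have $n=4$ and $D=16$. The proof works for any base that exceeds all the $d_j$. Here $d_j\le3\cdot16$, so we may take $B=100$. Then $q(\mathbf{nf})=s=\frac{200000001}{200000002}$, and $q(y)=r=\frac{201}{202}$ for the other features. Step 2 gives $r\,(r+(1-r)\,s\,r)$. Multiplying by $DW=202^3\cdot200000002$ gives $1640280616362405$, so

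$$(d_0,\dots,d_7)=(5,24,36,16,\;6,28,40,16).$$

For instance, $d_0=5$ is the number of entities that $C$ accepts. Formula (3) returns $11/192$. $\square$

## 4 Extensions and Future Work

The values of the coefficients $c_k$ played no role in the proof. Theorem 3.1 therefore holds for any rational coefficients computable in time polynomial in $n$, such as those of the Banzhaf value. Barceló, Cominetti and Morgado (2025) treat such scores by interpolation.

A different choice of weights handles every feature at once. The following result is not needed for Theorem 3.1, and we prove it in the appendix.

**Theorem 4.1.** *From $p$ and $\mathbf e$ one can compute in polynomial time rational probabilities $q:X\to[0,1]$ such that, for every Boolean classifier $M$, all $n$ scores $\mathsf{SHAP}_p(M,\mathbf e,x)$ can be computed in polynomial time from these data and $\mathsf P_q(M)$.*

We claim no gain in running time. Our single evaluation uses long numbers and needs exact arithmetic, so quadrature methods remain the natural choice in floating point. It would be interesting to determine the best trade-off between the number of evaluations and the precision each one requires.

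## Appendix: Proof of Theorem 4.1

Write $X=\{y_1,\dots,y_n\}$, and keep $D=\mathrm{den}(p)$ and $B=2^nD$. Give $y_i$ the weight $B+B^{m_i}$, where $m_i=n(n+i)$. Define $W$ and $q$ from these weights as in Lemma 3.2. All these numbers have polynomially many bits.

The derivation of (2) holds for any nonnegative weights, so

$$N:=DW\cdot\mathsf P_q(M)=\sum_{S\subseteq X}D\,\phi(S)\prod_{y_i\in S}\big(B+B^{m_i}\big).$$

Let $L=2n^2+n$. When we expand a product, any term containing two factors $B^{m_i}$ and $B^{m_j}$ is divisible by $B^L$, because $m_i+m_j>L$. Since each $D\,\phi(S)$ is an integer,

$$N\equiv\sum_{k=0}^{n}h_kB^k+\sum_{i=1}^n\sum_{k=0}^{n-1}a_{i,k}B^{m_i+k}\pmod{B^L},$$

where

$$h_k=\sum_{\substack{S\subseteq X\\|S|=k}}D\,\phi(S),\qquad a_{i,k}=\sum_{\substack{S\subseteq X\setminus\{y_i\}\\|S|=k}}D\,\phi(S\cup\{y_i\}).$$

The exponents $m_i+k$ run exactly once through $n^2+n,\dots,L-1$. So all the exponents in the two sums are distinct and smaller than $L$. Each coefficient is a sum of fewer than $2^n$ integers between $0$ and $D$, and is thus smaller than $B$. Hence $h_k$ and $a_{i,k}$ are the base-$B$ digits of $N$ in positions $k$ and $m_i+k$.

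Finally, put $a_{i,-1}=0$. The sets of size $k$ that contain $y_i$ contribute $a_{i,k-1}$ to $h_k$, so those that avoid $y_i$ contribute $h_k-a_{i,k-1}$. By (1),

$$\mathsf{SHAP}_p(M,\mathbf e,y_i)=\frac1D\sum_{k=0}^{n-1}c_k\,\big(a_{i,k}+a_{i,k-1}-h_k\big)$$

for every $i$, and these $n$ sums can be computed in polynomial time. $\square$
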